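\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Sharp ergodic convergence rates for a proximal-gradient algorithm
for crystal surface evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Craig, Liu, Lu, Marzuola, and Wang simulate crystal surfaces by minimizing, at each time step, the total variation plus a squared $H^{-1}$ distance weighted by a mobility $M$. They showed that the ergodic averages of a primal dual hybrid gradient (PDHG) method reach accuracy $\epsilon$ in $O(\epsilon^{-2})$ iterations, in one dimension and for heights whose derivative has bounded variation. For the same iteration, started from any $\dot H^1$ function, we prove the bound $O(\epsilon^{-5/4})$ in every dimension when $M$ is positive and Lipschitz and the height is bounded. When $M$ and $1/M$ are only integrable, we prove the bound $O(\epsilon^{-3/2})$ in dimensions one and two, for every height of bounded variation. Lower bounds on the iterates, with the dual variable started at zero, show that no choice of constant step sizes $\lambda\sigma\le1$ improves either exponent. Finally, we show that the method reaches arbitrary accuracy for all heights of finite energy and all $M\in L^1(\TT^d)$ with $1/M\in L^p$ if and only if $1/p\le 4/d-1$.
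\end{abstract}

\noindent\textbf{AMS subject classifications.} 35A15, 47J25, 49J45, 49M29, 65K10

\section{Introduction}

A faceted crystal surface with height $h$ over the torus $\TT^d=(\R/2\pi\Z)^d$ relaxes by lowering its total variation energy $\E(h)=\int|\nabla h|$. A continuum model for this process is
\begin{equation}\label{PDE}
\partial_t h=\Delta e^{-\Delta_1h},\qquad \Delta_1h=\nabla\cdot\Big(\frac{\nabla h}{|\nabla h|}\Big);
\end{equation}
see \cite{LLMM}. In terms of the chemical potential $\mu=-\Delta_1h$ and the mobility $M=e^{\mu}$, the equation reads $\partial_th=\nabla\cdot(M\nabla\mu)$. It is therefore, formally, a gradient flow of $\E$ in an $H^{-1}$ metric weighted by $M$.

Craig, Liu, Lu, Marzuola, and Wang \cite{CLLMW} turned this observation into a numerical method. They regularize the mobility, freeze it at the current height $h^n$, and define the next height by
\begin{equation}\label{scheme}
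h^{n+1}=\argmin_h\Phi(h),\qquad \Phi(h):=\E(h)+\frac1{2\tau}\|h-h^n\|^2_{H^{-1}_M}.
\end{equation}
They solve \eqref{scheme} by the primal dual hybrid gradient (PDHG) method \cite{CP}, taking the primal step in $\dot H^1$, as proposed by Jacobs, L\'eger, Li, and Osher \cite{JLLO}. With this choice the iteration makes sense without a spatial grid. The difficulty is that $h^{n+1}$ can have jumps even when $h^n$ is smooth, so the minimizer need not lie in the space where the iteration runs. The main theorem of \cite{CLLMW} (Theorem 3.4 of the arXiv version, to which we refer throughout) treats $d=1$ and $M,1/M\in L^1$. If $(h^n)'\in BV$, it shows that the ergodic averages minimize $\Phi$ up to an error $\epsilon$ after $O(\epsilon^{-2})$ iterations.

We are not aware of a later improvement of this theorem, but there are rates for related problems. Jacobs et al.\ \cite{JLLO} obtained $O(\epsilon^{-3/2})$ for total variation denoising with an $L^2$ penalty, by comparing the iterates with a mollified minimizer. Chizat \cite{Chizat} developed this strategy for proximal gradient methods on spaces of measures. He showed how the rate improves with the regularity of the objective, and he proved lower bounds. For constant mobility, Giga and Ueda \cite{GU} computed solutions of \eqref{scheme} by a split Bregman method.

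In this paper, we extend the theorem of \cite{CLLMW} to higher dimensions and find the correct exponents. Our main result is Theorem \ref{main}. Assuming only $M,1/M\in L^1$, it gives $O(\epsilon^{-3/2})$ iterations for every $h^n\in BV$, both for $d=1$ and in the physical dimension $d=2$. If $M$ is positive and Lipschitz, as the regularized mobility of \cite{CLLMW} is, and $h^n$ is bounded, it gives $O(\epsilon^{-5/4})$ iterations in every dimension. It also gives intermediate exponents when $1/M\in L^p$ and $1/p\le4/d-1$. The initial guess must lie in $\dot H^1$. This allows the choice $h^n$ whenever the rate of \cite{CLLMW} applies, whereas starting from a height with jumps can prevent convergence; see Remark \ref{initrmk}.

The proof, in sections \ref{schemesec} and \ref{PDHGsec}, follows the comparison strategy of \cite{JLLO,CLLMW}. The gain comes from mollifying $h^{n+1}$ itself, in place of $h^{n+1}-h^n$, and expressing the error through the chemical potential. For this we first show that $h^{n+1}$ is bounded, which is not automatic for a fourth order problem when $d\ge2$.

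We then show that the result is sharp in two senses. In section \ref{lowersec}, we bound the error of the ergodic averages from below, for every number of iterations and all constant step sizes $\lambda\sigma\le1$, with the dual variable started at zero. In particular, order $\epsilon^{-5/4}$ iterations are necessary already for $M\equiv1$, $h^n=\sin x_1$, and a suitable $\tau$. In section \ref{gapsec}, we construct, whenever $1/p>4/d-1$, an integrable mobility with $1/M\in L^p$ and a smooth $h^n$ for which the method does not converge. Thus the hypothesis $M,1/M\in L^1$ suffices exactly when $d\le2$.

Several questions remain. We study one step of \eqref{scheme}, continuous in space, and do not address the limit $\tau\to0$. Our lower bounds on the rate leave room for faster methods that use restarts, variable step sizes, or other averages. It would also be useful to carry the estimates over to finite difference discretizations.

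\section{The semi-implicit scheme and its chemical potential}\label{schemesec}

In section \ref{spacesec}, we recall the weighted spaces of \cite{CLLMW} and characterize $h^{n+1}$ by its chemical potential. In section \ref{regsec}, we prove the regularity on which our rates depend.

Since the mobility is frozen during a time step, we regard it as a given weight. We always assume
\[ M>0\ \text{a.e.},\qquad M\in L^1(\TT^d),\qquad 1/M\in L^1(\TT^d). \]
We write $\|\cdot\|_r$ for the $L^r(\TT^d)$ norm, and we use standard properties of $BV$ functions \cite{AFP} freely.

\subsection{Weighted spaces and optimality conditions}\label{spacesec}

Let $H^1_M$ be the completion of the smooth mean zero functions in the norm $\|v\|_{H^1_M}^2=\int M|\nabla v|^2$. Let $H^{-1}_M$ be its dual, with norm $\|\cdot\|_{-1}$ and pairing $\la\cdot,\cdot\ra$. By H\"older's inequality,
\begin{equation}\label{holder}
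\|\nabla v\|_{2p/(p+1)}\le\|1/M\|_p^{1/2}\|v\|_{H^1_M},\qquad 1\le p\le\infty .
\end{equation}
The case $p=1$ identifies $H^1_M$ with a space of mean zero $W^{1,1}$ functions. A mean zero $g\in L^1$ is said to lie in $H^{-1}_M$ if $v\mapsto\int gv$, defined for smooth $v$, is bounded in the $H^1_M$ norm.

The pairing is then defined by continuity, and we will need to know when it is still an integral. We use two cases.
\begin{itemize}
\item[(P1)] If $g$ is bounded with mean zero, then $g\in H^{-1}_M$ and $\la g,v\ra=\int gv$ for all $v\in H^1_M$. This holds because $H^1_M$ embeds in $L^1$.
\item[(P2)] If $v$ is Lipschitz with mean zero, then $v\in H^1_M$ and $\la g,v\ra=\int gv$ for all $g\in L^1\cap H^{-1}_M$. This holds because the mollifications of $v$ converge uniformly and, by dominated convergence, in $H^1_M$.
\end{itemize}
By (P1), only $v=0$ is annihilated by all smooth $g$. Hence smooth functions are dense in $H^{-1}_M$.

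For $g\in H^{-1}_M$, set $\E(g)=\|g\|_{TV}$ if $g$ is a mean zero $BV$ function, and $\E(g)=+\infty$ otherwise. This functional is convex and one-homogeneous, and it is lower semicontinuous by compactness in $BV$. Given $\tau>0$ and $h^n\in H^{-1}_M$, let
\[ G(h):=\frac1{2\tau}\|h-h^n\|_{-1}^2 . \]
Then $\Phi=\E+G$ has a unique minimizer $h^{n+1}$.

\begin{lemma}[optimality conditions]\label{optlem}
Let $u\in H^{-1}_M$, and let $\mu\in H^1_M$ be the solution of
\begin{equation}\label{mueq}
\tau\int M\nabla\mu\cdot\nabla v=\la h^n-u,v\ra\qquad\text{for all }v\in H^1_M .
\end{equation}
Then $u=h^{n+1}$ if and only if
\begin{equation}\label{subgrad}
\la g,\mu\ra\le\E(g)\ \text{ for all }g\in H^{-1}_M,\qquad \la u,\mu\ra=\E(u).
\end{equation}
In this case, for all $h\in H^{-1}_M$,
\begin{equation}\label{gapid}
\Phi(h)-\Phi(u)=\E(h)-\la h,\mu\ra+\frac1{2\tau}\|h-u\|_{-1}^2 .
\end{equation}
\end{lemma}

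\begin{proof}
Since $\tau\mu$ is the Riesz representative of $h^n-u$,
\[ G(h)=G(u)-\la h-u,\mu\ra+\frac1{2\tau}\|h-u\|_{-1}^2 . \]
By convexity, $u$ minimizes $\Phi$ exactly when $\E(h)\ge\E(u)+\la h-u,\mu\ra$ for all $h$. Taking $h=0$ and $h=2u$ shows that this is equivalent to \eqref{subgrad}. The expansion of $G$ then gives \eqref{gapid}.
\end{proof}

From now on, $u:=h^{n+1}$, and we call $\mu$ its \emph{chemical potential}.

\subsection{Regularity of the minimizer}\label{regsec}

We consider three sets of hypotheses, each with an associated exponent $q$. Here $1\le p\le\infty$, and $h^n\in H^{-1}_M$ as always.
\begin{itemize}
\item[(A)] $d=1$, $1/M\in L^p$, and $h^n\in L^1$. Set $q=p$.
\item[(B)] $2\le d\le4$ and $1/M\in L^p$ with $1/p\le4/d-1$. Set $q=2p/(p+1)$, with $q=2$ if $p=\infty$.
\item[(C)] $d\ge1$, $M$ is Lipschitz with $\min M>0$, and $h^n\in L^\infty$. Set $q=\infty$.
\end{itemize}
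Hypothesis (B) asks for $p\ge1$ if $d=2$, for $p\ge3$ if $d=3$, and for $p=\infty$ if $d=4$. It is equivalent to $1/q\le2/d$, so \eqref{holder} and Sobolev's inequality give
\begin{equation}\label{Ld}
H^1_M\hookrightarrow W^{1,q}\hookrightarrow L^d\qquad\text{under (B)}.
\end{equation}
Since $BV\subset L^{d/(d-1)}$, every mean zero $BV$ function is an admissible $h^n$ in (A) and (B).

\begin{lemma}[truncations]\label{trunclem}
If $\beta:\R\to\R$ is bounded, Lipschitz, and nondecreasing, then $\int\mu\,\beta(u)=\|\beta(u)\|_{TV}$.
\end{lemma}

\begin{proof}
We may assume $0\le\beta'\le1$. Let $y$ be $\beta(u)$ minus its mean. Both $\beta$ and $s\mapsto s-\beta(s)$ are nondecreasing, so the coarea formula gives $\E(u)=\E(y)+\E(u-y)$. By \eqref{subgrad}, $\la y,\mu\ra\le\E(y)$ and $\la u-y,\mu\ra\le\E(u-y)$, and the sum of these inequalities is an equality. Hence each is an equality, and (P1) gives the result.
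\end{proof}

In the next proof, case (B) uses the isoperimetric argument of Bredies, Iglesias, and Mercier \cite[Propositions 1 and 2]{BIM}. Case (C) differentiates along an auxiliary heat flow, in the spirit of the flow interchange method \cite{MMS}. Carlier and Poon \cite{CaPo} proved a related maximum principle for the Wasserstein version of \eqref{scheme}.

\begin{proposition}\label{regprop}
Under (A), (B), or (C), we have $u\in L^\infty$ and $\nabla\mu\in L^q$.
\end{proposition}

\begin{proof}
First, assume (A). By \eqref{mueq}, $\tau(M\mu')'=u-h^n\in L^1$, so $M\mu'$ has a continuous representative. It vanishes somewhere, because $\int\mu'=0$. Since $u$ has mean zero, we obtain
\begin{equation}\label{oned}
\|u\|_\infty\le\|u\|_{TV},\qquad \|\mu'\|_p\le\tau^{-1}\|1/M\|_p\|u-h^n\|_1 .
\end{equation}

Next, assume (B), so that $\mu\in L^d$ by \eqref{Ld}. Let $y=\min\{(u-k)_+,1\}$, with $k$ so large that $y$ vanishes on at least half of $\TT^d$. The Sobolev--Poincar\'e inequality and Lemma \ref{trunclem} give
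\[ \|y\|_{d/(d-1)}\le C_d\|y\|_{TV}=C_d\int\mu y\le C_d\|\mu\|_{L^d(\{u>k\})}\|y\|_{d/(d-1)} . \]
For large $k$ we have $C_d\|\mu\|_{L^d(\{u>k\})}<1$, which forces $y=0$, that is, $u\le k$. The same argument with $y=-\min\{(-u-k)_+,1\}$ bounds $u$ from below. Finally, $\nabla\mu\in L^q$ by \eqref{holder}.

Now assume (C). For smooth $v$, we test \eqref{mueq} with $v/M$ minus its mean, as (P2) allows. This shows that, in distributions,
\[ \Delta\mu=F:=\frac{u-h^n-\tau\nabla M\cdot\nabla\mu}{\tau M}\in L^1 . \]
Let $y=\beta(u)$, with $\beta$ as in Lemma \ref{trunclem}, and let $y_t=e^{t\Delta}y$. Convolution with the heat kernel does not increase total variation, so \eqref{subgrad} and Lemma \ref{trunclem} yield
\[ \int_0^t\!\!\int Fy_s\,dx\,ds=\int\mu(y_t-y)\le\|y_t\|_{TV}-\|y\|_{TV}\le0 . \]
As $s\to0$, $y_s\to y$ boundedly and almost everywhere. Dividing by $t$ and letting $t\to0$, we find $\int F\beta(u)\le0$.

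Choose $\beta(s)=\sgn(s)\min\{|s|,k\}^{r-1}$ with $2\le r<\infty$. Applying H\"older's inequality for the measure $dx/M$ and letting $k\to\infty$, we get
\begin{equation}\label{Lr}
\|u\|_{L^r(dx/M)}\le\|h^n+\tau\nabla M\cdot\nabla\mu\|_{L^r(dx/M)} .
\end{equation}
Thus $\nabla\mu\in L^r$ implies $F\in L^r$, and hence $\nabla\mu\in W^{1,r}$ by the Calder\'on--Zygmund estimate for the Laplacian. Starting from $r=2$ and using Sobolev's inequality finitely many times, we reach $\nabla\mu\in W^{1,r}$ with $r>d$. Therefore $\nabla\mu\in L^\infty$. Letting $r\to\infty$ in \eqref{Lr} shows that $u\in L^\infty$.
\end{proof}

\section{The PDHG method for the semi-implicit scheme}\label{PDHGsec}

We recall the iteration in section \ref{defsec} and state our results in section \ref{resultsec}. The upper bound is proved in section \ref{proofsec}.

\subsection{Definition of the iteration}\label{defsec}

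Let $\dot H^1$ denote the mean zero functions in $H^1(\TT^d)$, and set
\[ X:=\dot H^1\cap H^{-1}_M,\qquad K:=\{\phi\in L^2(\TT^d;\R^d):|\phi|\le1\text{ a.e.}\} . \]
Under (A), (B), or (C), $H^1_M$ embeds in $L^2$, so $X=\dot H^1$. For $h\in X$,
\[ \Phi(h)=\max_{\phi\in K}\LL(h,\phi),\qquad \LL(h,\phi):=G(h)+\int\nabla h\cdot\phi . \]
Given step sizes $\lambda,\sigma>0$ and $(h^{(0)},\phi^{(0)})\in X\times K$, the iteration of \cite{CLLMW} is
\begin{align}
h^{(m+1)}&=\argmin_{h\in X}\ \LL(h,\phi^{(m)})+\frac1{2\lambda}\|\nabla(h-h^{(m)})\|_2^2,\label{primal}\\
\phi^{(m+1)}&=\Pi_K\big(\phi^{(m)}+\sigma\nabla(2h^{(m+1)}-h^{(m)})\big),\label{dual}
\end{align}
where $\Pi_K\phi=\phi/\max\{1,|\phi|\}$ is the projection onto $K$. We denote the ergodic average and its error by
\[ h^{[N]}:=\frac1N\sum_{m=1}^Nh^{(m)},\qquad e_N:=\Phi(h^{[N]})-\Phi(h^{n+1}) . \]
By \eqref{gapid}, the error also controls the distance to the minimizer: $\|h^{[N]}-h^{n+1}\|_{-1}^2\le2\tau e_N$.

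\subsection{Sharp convergence rates}\label{resultsec}

We first state the upper bound.

\begin{theorem}\label{main}
Assume (A), (B), or (C), let $\alpha=2-1/q$, and let $(h^{(0)},\phi^{(0)})\in\dot H^1\times K$. There is a constant $C$, independent of $\lambda,\sigma,N$, such that
\begin{equation}\label{upper}
e_N\le C\Big((\lambda N)^{-\frac{\alpha}{\alpha+1}}+\frac1{\sigma N}\Big)\qquad\text{whenever }\lambda\sigma\le1\text{ and }\lambda N\ge1 .
\end{equation}
Consequently, there is $C'$ such that, for $0<\epsilon\le1$, the step sizes $\lambda=1/\sigma=\epsilon^{-1/(2\alpha)}$ give $e_N\le\epsilon$ for all $N\ge C'\epsilon^{-\gamma}$, where
\[
\gamma=1+\frac1{2\alpha}=
\begin{cases}
1+\dfrac1{4-2/p}\in[\tfrac54,\tfrac32]&\text{under (A)},\\[3mm]
1+\dfrac1{3-1/p}\in[\tfrac43,\tfrac32]&\text{under (B)},\\[3mm]
\dfrac54&\text{under (C)}.
\end{cases}
\]
The constants depend only on $d$, $\tau$, $\|1/M\|_1$, $\|\nabla h^{(0)}\|_2$, $\|u\|_{TV}$, $\|u\|_\infty$, and $\|\nabla\mu\|_q$. Under (A) with $h^n\in BV$, they depend only on $\tau$, $\|1/M\|_p$, $\|\nabla h^{(0)}\|_2$, and $\|h^n\|_{TV}$.
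\end{theorem}

The next theorem shows that both terms in \eqref{upper} are needed.

\begin{theorem}\label{lower}
Let $d\ge1$, $1<a\le2$, and $M(x)=|\sin x_1|^b$, where $0\le b<1$ and $b>3-2a$. There exist $\tau>0$ and $h^n\in H^{-1}_M$ with the following property. For $\phi^{(0)}=0$ and every $h^{(0)}\in X$, there is $c>0$ such that, for all $N\ge1$ and all $\lambda\sigma\le1$,
\begin{equation}\label{lowereq}
e_N\ge c\min\Big\{1,\ (\lambda N)^{-\frac a{a+1}}+\frac1{\sigma N}\Big\}\ge cN^{-\frac{2a}{2a+1}} .
\end{equation}
If $b=2-a$, one may take $h^n=\sin x_1$.
\end{theorem}

Our last theorem shows that the range of $p$ in (B) cannot be enlarged.

\begin{theorem}\label{gap}
Let $d\ge3$, $\tau>0$, and $1\le p\le\infty$ with $1/p>4/d-1$. There exist $M\in L^1$ with $1/M\in L^p$ and a mean zero $h^n\in C^\infty(\TT^d)$ such that
\[ \inf_{h\in X}\Phi(h)>\Phi(h^{n+1}) . \]
In particular, $e_N$ is bounded away from zero, uniformly in $N$, the step sizes, and the initialization in $X\times K$. This includes the initialization $h^{(0)}=h^n$.
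\end{theorem}

\begin{remark}[optimality of the exponents]
In Theorem \ref{lower}, $e_N\le\epsilon$ forces $N\ge c\epsilon^{-1-1/(2a)}$. For $a=2$ and $b=0$, this matches Theorem \ref{main} up to a constant factor, under (C) and under (A) with $p=\infty$. In the other cases, $a$ can be taken arbitrarily close to $\alpha$, so no smaller $\gamma$ is possible. Under (A), take $a>2-1/p$ and $b=2-a$. Under (B), take $a>\frac32-\frac1{2p}$ and $b\ge0$ with $3-2a<b<1/p$, or $b=0$ if $p=\infty$. Under (B) with $p=1$ we may again take $b=2-a$, so that $h^n$ is smooth. Under (B) with $p>1$, these examples use data that are only in $H^{-1}_M$, and we do not claim optimality among $BV$ data.
\end{remark}

\begin{remark}[regularized exponential mobility]
The mobility used in the simulations of \cite{CLLMW} is the exponential of the mollified divergence of a bounded vector field, so it is smooth and positive. By Proposition \ref{regprop}, boundedness passes from $h^n$ to $h^{n+1}$. Thus, for a bounded initial height, (C) holds at every time step and in every dimension. The mobilities in Theorems \ref{lower} and \ref{gap} are prescribed weights and are not claimed to arise from $h^n$ in this way.
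\end{remark}

\begin{remark}[choice of initialization]\label{initrmk}
In \cite{CLLMW}, the iteration starts from $h^{(0)}=h^n$, and the rate assumes $(h^n)'\in BV(\TT)$. Then $h^n\in\dot H^1$, so Theorem \ref{main} covers this initialization. Theorem 3.4 of \cite{CLLMW} also asserts convergence, without a rate, for every $h^{(0)}=h^n\in BV$. That assertion needs a restriction: its proof uses $\|h^n*\varphi_\delta-h^n\|_{TV}\to0$ for a mollifier $\varphi_\delta$, which holds only if $h^n\in W^{1,1}$. For example, let $M\equiv1$ and $h^n=\sgn(\sin x)$. Every $h\in h^n+\dot H^1$ keeps both jumps, so $\Phi(h)\ge4$, while $\Phi(0)<4$ for large $\tau$. For such data, Theorem \ref{main} applies with $h^{(0)}=0$.
\end{remark}

\subsection{Proof of the convergence rate}\label{proofsec}

We start from the basic estimate of Chambolle and Pock \cite{CP}. We include its proof, since the lower bound needs the estimate before averaging. Define
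\[ Q(h,\phi):=\frac1{2\lambda}\|\nabla h\|_2^2-\int\nabla h\cdot\phi+\frac1{2\sigma}\|\phi\|_2^2 . \]
If $\lambda\sigma\le1$, expanding the squares shows that
\begin{equation}\label{Qbounds}
\max\Big\{\frac{\|\nabla h-\lambda\phi\|_2^2}{2\lambda},\frac{\|\phi-\sigma\nabla h\|_2^2}{2\sigma}\Big\}\le Q(h,\phi)\le\frac{\|\nabla h\|_2^2}{\lambda}+\frac{\|\phi\|_2^2}{\sigma} .
\end{equation}

\begin{lemma}[Chambolle--Pock estimate]\label{CPlem}
If $\lambda\sigma\le1$, then for all $(h,\phi)\in X\times K$ and $k\ge1$,
\[ \sum_{m=1}^k\big[\LL(h^{(m)},\phi)-\LL(h,\phi^{(m)})\big]+Q(h-h^{(k)},\phi-\phi^{(k)})\le Q(h-h^{(0)},\phi-\phi^{(0)}) . \]
\end{lemma}

\begin{proof}
Write $z=(h,\phi)$, and let $z^-=(h^-,\phi^-)$ and $z^+=(h^+,\phi^+)$ be consecutive iterates. The optimality conditions for \eqref{primal} and \eqref{dual} give
\begin{align}
G(h^+)-G(h)+\int\nabla(h^+-h)\cdot\phi^-&\le\frac1\lambda\int\nabla(h^+-h^-)\cdot\nabla(h-h^+),\label{primalVI}\\
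\int\nabla(2h^+-h^-)\cdot(\phi-\phi^+)&\le\frac1\sigma\int(\phi^+-\phi^-)\cdot(\phi-\phi^+).\notag
\end{align}
Their sum can be rearranged as
\[ \LL(h^+,\phi)-\LL(h,\phi^+)\le Q(z-z^-)-Q(z-z^+)-Q(z^+-z^-) . \]
Since $Q\ge0$, summing over the iterations proves the lemma.
\end{proof}

Next, fix a smooth, even probability density $\varphi$ supported in the unit ball of $\R^d$, and let $u_\delta(x)=\int\varphi(z)u(x-\delta z)\,dz$ for $0<\delta\le1$.

\begin{lemma}[estimates for the competitor]\label{complem}
If $u\in L^\infty$ and $\nabla\mu\in L^q$ with $1\le q\le\infty$, then
\begin{enumerate}
\item $\|\nabla u_\delta\|_2^2\le\delta^{-1}\|\nabla\varphi\|_1\|u\|_\infty\|u\|_{TV}$;
\item $\|u_\delta-u\|_{-1}^2\le\delta^2\|u\|_\infty^2\|1/M\|_1$;
\item $\E(u_\delta)-\la u_\delta,\mu\ra\le\delta^{2-1/q}\|\nabla\mu\|_q\|u\|_\infty^{1/q}\|u\|_{TV}^{1-1/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
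Item 1 follows from $\|\nabla u_\delta\|_\infty\le\delta^{-1}\|\nabla\varphi\|_1\|u\|_\infty$ and $\|\nabla u_\delta\|_1\le\|u\|_{TV}$.

For the other items, we write $u_\delta-u=\nabla\cdot\eta$, where
\[ \eta(x):=-\delta\int_0^1\!\!\int z\,\varphi(z)\,u(x-t\delta z)\,dz\,dt . \]
Clearly $\|\eta\|_\infty\le\delta\|u\|_\infty$. The Cauchy--Schwarz inequality gives $\|\nabla\cdot\eta\|_{-1}^2\le\int|\eta|^2/M$, which proves item 2.

Since $\int z\varphi(z)\,dz=0$, we may replace $u(x-t\delta z)$ by $u(x-t\delta z)-u(x)$ in the definition of $\eta$. This difference has $L^1$ norm at most $\delta\|u\|_{TV}$, so $\|\eta\|_1\le\delta^2\|u\|_{TV}$. Using $\E(u_\delta)\le\E(u)=\la u,\mu\ra$ and (P1), we conclude that
\[ \E(u_\delta)-\la u_\delta,\mu\ra\le\int\mu(u-u_\delta)=\int\nabla\mu\cdot\eta\le\|\nabla\mu\|_q\|\eta\|_\infty^{1/q}\|\eta\|_1^{1-1/q}, \]
which is item 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
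By Proposition \ref{regprop}, Lemma \ref{complem} applies. Together with \eqref{gapid} and $\alpha\le2$, it gives
\[ \Phi(u_\delta)-\Phi(u)\le C\delta^\alpha,\qquad\|\nabla(u_\delta-h^{(0)})\|_2^2\le C/\delta\qquad(0<\delta\le1). \]
We apply Lemma \ref{CPlem} with $h=u_\delta$ and $k=N$. Using \eqref{Qbounds}, the convexity of $\LL(\cdot,\phi)$, and $\LL(u_\delta,\phi^{(m)})\le\Phi(u_\delta)$, we obtain
\[ \LL(h^{[N]},\phi)-\Phi(u)\le C\delta^\alpha+\frac{C}{\delta\lambda N}+\frac{4(2\pi)^d}{\sigma N}\qquad\text{for all }\phi\in K . \]
Maximizing over $\phi$ and choosing $\delta=(\lambda N)^{-1/(\alpha+1)}$ proves \eqref{upper}.

Now let $\lambda=1/\sigma=\epsilon^{-1/(2\alpha)}$ and $N\ge C'\epsilon^{-\gamma}$, with $C'\ge1$. Then $\lambda N\ge C'\epsilon^{-(\alpha+1)/\alpha}$ and $\sigma N\ge C'/\epsilon$, so $e_N\le\epsilon$ once $C'$ is large. The dependence of the constants can be read from Lemma \ref{complem}. Under (A) with $h^n\in BV$, we also use \eqref{oned} and $\|u\|_{TV}\le\Phi(h^n)=\|h^n\|_{TV}$.
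\end{proof}

\section{Optimality of the rate}\label{lowersec}

We now prove Theorem \ref{lower}. There are two sources of error: a small $\lambda$ prevents the iterates from resolving a jump, and a small $\sigma$ causes a long initial transient that remains visible in the average. In this section, $c$ and $C$ are positive constants that depend only on $d,a,b$, and $h^{(0)}$.

\subsection{An explicit minimizer with two facets}

The functions in this construction depend only on $x_1$, which we write as $x$. Let $\rho(x)=\dist(x,\pi\Z)$, and define $2\pi$-periodic functions by
\[ u(x)=\tfrac12\sgn(\sin x),\qquad J(x)=\cos x-\tfrac12\big(\tfrac\pi2-|x|\big),\qquad |x|\le\pi . \]
Then $J$ is even and Lipschitz, $J'=u-\sin x$, and $J(\pi-x)=-J(x)$. Moreover, $J>0$ on $[0,\pi/2)$, since $\cos x\ge\frac2\pi(\frac\pi2-x)$ there. Hence
\[ \mu(x):=\frac1\tau\int_0^xJ(s)|\sin s|^{a-2}\,ds \]
is continuous, odd, and periodic, satisfies $\mu(\pi-x)=\mu(x)$, and is comparable to $\rho^{a-1}$ on $(0,\pi)$. We fix $\tau$ by requiring $\int_0^\pi\mu=2$. The $C^1$ vector field $\phi_*=(1-\int_0^x\mu,0,\dots,0)$ then satisfies
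\begin{equation}\label{phistar}
-\nabla\cdot\phi_*=\mu,\qquad c\rho^a\le1-|\phi_*|\le C\rho^a .
\end{equation}
Its first component is even and decreases from $1$ to $-1$ on $[0,\pi]$, vanishing at $\pi/2$.

Since $b+2(a-2)>-1$, we have $\int M|\mu'|^2<\infty$. Approximate $\mu'$ by smooth functions of $x$ in $L^2(M\,dx)$, and hence in $L^1$, subtract their means, and integrate. This gives smooth functions converging to $\mu$ both uniformly and in $H^1_M$. Thus $\mu\in H^1_M$, and for $g\in BV\cap H^{-1}_M$,
\[ \la g,\mu\ra=\int g\mu=\int\phi_*\cdot dDg\le\|g\|_{TV}, \]
with equality for $g=u$. We define $h^n\in H^{-1}_M$ by \eqref{mueq}. Lemma \ref{optlem} then shows that $u=h^{n+1}$. If $b=2-a$, then $\tau M\mu'=J$, so $h^n=u-J'=\sin x$.

For $h\in X$, identity \eqref{gapid} splits into
\begin{equation}\label{split}
\LL(h,\phi_*)-\Phi(u)=\frac1{2\tau}\|h-u\|_{-1}^2,\qquad\Phi(h)-\LL(h,\phi_*)=\int\big(|\nabla h|-\phi_*\cdot\nabla h\big).
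\end{equation}
In particular, by \eqref{phistar},
\begin{equation}\label{facet}
\int_{\{\rho\ge r\}}|\nabla h|\le Cr^{-a}\big(\Phi(h)-\Phi(u)\big)\qquad\text{for all }r>0 .
\end{equation}
The gradient of $u_\delta$ is supported in $\{\rho\le\delta\}$ and points in the direction of $\phi_*$. So \eqref{phistar}, \eqref{split}, and items 1 and 2 of Lemma \ref{complem} give
\begin{equation}\label{compa}
\Phi(u_\delta)-\Phi(u)\le C\delta^a,\qquad\|\nabla u_\delta\|_2^2\le C/\delta\qquad(0<\delta\le1).
\end{equation}

\subsection{Proof of the lower bound}

Throughout, $\phi^{(0)}=0$ and $\lambda\sigma\le1$. The next two lemmas quantify the two sources of error.

\begin{lemma}[cost of an unresolved jump]\label{staticlem}
For all $h\in X$, we have $\Phi(h)-\Phi(u)\ge c(1+\|\nabla h\|_2^2)^{-a}$.
\end{lemma}

\begin{proof}
Let $e=\Phi(h)-\Phi(u)$, so that $\|h-u\|_{-1}\le\sqrt{2\tau e}$. By \eqref{subgrad}, \eqref{facet}, and the Cauchy--Schwarz inequality on $\{\rho<r\}$,
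\[ \E(u)-C\sqrt e\le\la h,\mu\ra\le\int|\nabla h|\le Cr^{1/2}\|\nabla h\|_2+Cr^{-a}e . \]
Take $r=c(1+\|\nabla h\|_2^2)^{-1}\le1$, with $c$ so small that the first term on the right is at most $\E(u)/2$. Then $\E(u)/2\le C\sqrt e+Cr^{-a}e$, and so $e\ge cr^a$.
\end{proof}

\begin{lemma}[initial transient]\label{translem}
There are $\theta\in(0,1)$ and $c_0>0$ such that $\frac1{2\tau}\|h^{[k]}-u\|_{-1}^2\ge c_0$ whenever $\sigma k\le\theta$ and $\lambda k\ge1/\theta$.
\end{lemma}

\begin{proof}
Since $\mu\ne0$, we have $G(u)>0$. By density, we may fix a smooth mean zero $g$ with $G(g)\le G(u)/8$. Suppose $\sigma k\le1\le\lambda k$, and set $\zeta_j=\phi^{(j)}-\sigma\nabla(h^{(j)}-g)$. Lemma \ref{CPlem} with $(h,\phi)=(g,0)$ and \eqref{Qbounds} give, for $1\le j\le k$,
\begin{equation}\label{trans}
\sum_{m=1}^jG(h^{(m)})+\frac{\|\zeta_j\|_2^2}{2\sigma}\le jG(g)+\sum_{m=1}^j\int\nabla g\cdot\phi^{(m)}+\frac C\lambda .
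\end{equation}
Because $|\phi^{(m)}|\le1$, the right side is at most $Ck$. Thus $\|\zeta_j\|_2\le C\sqrt{\sigma k}$ for $j\le k$, and $\sum_{m\le k}G(h^{(m)})\le Ck$. We use this to improve the bound on the right side: for $m\le k$,
\[ \int\nabla g\cdot\phi^{(m)}=\int\nabla g\cdot\zeta_m-\sigma\la h^{(m)}-g,\Delta g\ra\le C\sqrt{\sigma k}+C\sigma\big(1+G(h^{(m)})\big) . \]
Insert this in \eqref{trans} with $j=k$. By the convexity of $G$ and $\sigma\le\sqrt{\sigma k}$,
\[ G(h^{[k]})\le\frac{G(u)}8+C\sqrt{\sigma k}+\frac C{\lambda k} . \]
For small $\theta$, this is at most $G(u)/4$, that is, $\|h^{[k]}-h^n\|_{-1}\le\frac12\|u-h^n\|_{-1}$. The triangle inequality gives the result with $c_0=G(u)/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
First, suppose $\lambda N\le1/\theta$. Let $R_m=\|\nabla h^{(m)}\|_2$. Taking $h=0$ in \eqref{primalVI} gives
\[ R_{m+1}^2\le R_{m+1}(R_m+C\lambda)+\lambda G(0). \]
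Hence $R_{m+1}\le\max\{1,R_m+C\lambda\}$. It follows that $\|\nabla h^{[N]}\|_2\le C$, and $e_N\ge c$ by Lemma \ref{staticlem}. If $\lambda N>1/\theta$ and $\sigma N\le\theta$, then $e_N\ge c_0$ by Lemma \ref{translem}.

We may therefore assume $\lambda N>1/\theta$ and $\sigma N>\theta$. Set
\[ \delta=(\lambda N)^{-\frac1{a+1}}\le1,\qquad\kappa=\delta^a=(\lambda N)^{-\frac a{a+1}},\qquad\text{so that}\quad N\kappa=\frac1{\lambda\delta} . \]
Lemma \ref{CPlem} with $h=u_\delta$, together with \eqref{Qbounds} and \eqref{compa}, gives, for all $\phi\in K$ and $k\le N$,
\begin{equation}\label{master}
\sum_{m=1}^k\big[\LL(h^{(m)},\phi)-\Phi(u)\big]+Q(u_\delta-h^{(k)},\phi-\phi^{(k)})\le CN\kappa+\frac{\|\phi\|_2^2}\sigma .
\end{equation}
We compare $\sigma N\kappa$ with a constant $\omega\in(0,\theta^2/2]$, which is fixed in the first case below.

\emph{Case 1: $\sigma N\kappa\le\omega$.} Since $N\kappa\ge1/\lambda$, we have $\sigma^2\le\sigma/\lambda\le\omega$, and in particular $\sigma\le\theta$. Thus $j=\lfloor\theta/\sigma\rfloor$ satisfies
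\[ 1\le j\le N,\qquad\theta/2\le\sigma j\le\theta,\qquad\lambda j\ge\frac\theta{2\omega}\ge\frac1\theta . \]
By convexity and Lemma \ref{translem},
\[ \Sigma:=\frac1{2\tau}\sum_{m=1}^N\|h^{(m)}-u\|_{-1}^2\ge\frac j{2\tau}\|h^{[j]}-u\|_{-1}^2\ge\frac{c_0\theta}{2\sigma} . \]
Now take $k=N$ and $\phi=\phi_*\one_{\{\rho<r\}}$ in \eqref{master}. Then $\|\phi\|_2^2\le Cr$, and by \eqref{split} the sum on the left equals $\Sigma-N\int_{\{\rho\ge r\}}\phi_*\cdot\nabla h^{[N]}$. Multiplying by $\sigma$ and using \eqref{facet}, we obtain
\[ \frac{c_0\theta}2\le C\omega+Cr+Cr^{-a}\sigma Ne_N , \]
where $C$ does not depend on $\omega$ or $r$. Fix $\omega$ and $r$ so that $C\omega+Cr\le c_0\theta/4$. Then $e_N\ge c/(\sigma N)$. Since $\kappa\le\omega/(\sigma N)$, this proves the first inequality in \eqref{lowereq}.

\emph{Case 2: $\sigma N\kappa>\omega$.} Take $\phi=\phi_*$ in \eqref{master}. The sum is nonnegative by \eqref{split}, and $\lambda\le1/\sigma\le N\kappa/\omega$. Hence \eqref{Qbounds} gives, for all $k\le N$,
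\[ \|\nabla(u_\delta-h^{(k)})\|_2^2\le C\lambda N\kappa+C\lambda^2\le C\lambda N\kappa=C/\delta . \]
By \eqref{compa}, $\|\nabla h^{[N]}\|_2^2\le C/\delta$, and Lemma \ref{staticlem} yields $e_N\ge c\kappa$. Since $1/(\sigma N)\le\kappa/\omega$, the first inequality in \eqref{lowereq} follows again.

For the second inequality, note that $\lambda\ge N^{1/(2a+1)}$ implies $1/(\sigma N)\ge\lambda/N\ge N^{-2a/(2a+1)}$, while $\lambda\le N^{1/(2a+1)}$ implies $(\lambda N)^{-a/(a+1)}\ge N^{-2a/(2a+1)}$.
\end{proof}

\section{Optimality of the integrability assumption}\label{gapsec}

Finally, we prove Theorem \ref{gap}. The obstruction is a Lavrentiev gap between $\dot H^1$ and $BV$. We detect it by a failure of integration by parts, a mechanism familiar from Zhikov's examples for weighted Sobolev spaces \cite{Zhikov}. We will construct $\nu\in H^1_M$ and $C_0>0$ such that $\la h,\nu\ra\le C_0\E(h)$ for all $h\in X$, but not for all $h\in BV\cap H^{-1}_M$. In this section, $d\ge3$, and $C$ depends only on $d$.

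\subsection{Construction of the mobility}

The mobility describes a chain of interlocking conducting combs, separated by thin insulating layers. For $j\ge j_0:=20$, let
\[ \ell_j=2^{-j},\qquad r_j=3j^2\ell_j,\qquad\theta_j=j^{-4d},\qquad t_{j_0}=0,\qquad t_{j+1}=t_j+r_j+\ell_j . \]
The sequence $r_j$ decreases, and $\sup_jt_j<1$. Inside $(0,1)^d\subset\TT^d$, define cubes and walls by
\[ B_j=(t_j,t_j+r_j)\times(0,r_j)^{d-1},\qquad W_j=(t_j+r_j,t_{j+1})\times(0,r_j)^{d-1} . \]
The hyperplanes $x_2\in\ell_j\Z$ cut $B_j$ into $3j^2$ slabs. Let $B_j'$ be the union of every third slab and $B_j''$ the union of the others. The $j$th comb is
\[ S_j:=\text{the interior of the closure of }B_j'\cup W_j\cup B_{j+1}'' . \]
The combs are pairwise disjoint. Every slab of $B_j'$ and of $B_{j+1}''$ abuts $W_j$. Thus $\overline{S_j}$ is a union of at most $Cj^{2d}$ cubes of the grid $\ell_{j+1}\Z^d$, connected through common faces.

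Define
\[ \rho_j=\min\{\ell_j,\dist(\cdot,\TT^d\setminus S_j)\},\qquad Z_j=\{0<\rho_j<\theta_j\ell_j\}\subset S_j . \]
Each point of $Z_j$ is within $\theta_j\ell_j$ of the boundary of its grid cube. Therefore
\begin{equation}\label{volumes}
|S_j|\le Cj^{2d}\ell_j^d,\qquad|Z_j|\le C\theta_j|S_j|\le Cj^{-2d}\ell_j^d .
\end{equation}
We set
\[ M=\theta_j^2\ell_j^{4-d}\ \text{ on }Z_j,\qquad M=\theta_j^{-1}\ell_j^{4-d}\ \text{ on }S_j\setminus Z_j,\qquad M=1\ \text{ outside }\textstyle\bigcup_jS_j . \]
By \eqref{volumes},
\[ \int_{S_j}M\le Cj^{6d}\ell_j^4,\qquad\|1/M\|_{L^p(S_j)}\le Cj^{10d}\ell_j^{\,d-4+d/p} . \]
The hypothesis $1/p>4/d-1$ says that the last exponent is positive. Hence $M\in L^1$ and $1/M\in L^p$.

\begin{lemma}[Poincar\'e inequality on a comb]\label{comblem}
For smooth $v$, we have $\inf_{s\in\R}\int_{S_j}|v-s|\le Cj^{2d}\int_{S_j}\rho_j|\nabla v|$.
\end{lemma}

\begin{proof}
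Write $v_D$ for the average of $v$ over a set $D$. On a bounded Lipschitz domain $D$, the inequality of Boas and Straube \cite{BS} states that
\[ \int_D|v-v_D|\le C_D\int_D\dist(\cdot,\partial D)|\nabla v|, \]
and the constant is invariant under similarities. We apply it to the open boxes $D\subset S_j$ formed by two adjacent grid cubes $P,P'$. On such a box, $\dist(\cdot,\partial D)\le\rho_j$, so
\[ \int_P|v-v_P|+|P|\,|v_P-v_{P'}|\le C\int_D\rho_j|\nabla v| . \]
Join any grid cube $P$ of $S_j$ to a fixed one, $P_0$, by a path of distinct adjacent cubes. Summing along the path gives $\int_P|v-v_{P_0}|\le C\int_{S_j}\rho_j|\nabla v|$. We conclude by summing over the at most $Cj^{2d}$ cubes $P$.
\end{proof}

\subsection{Proof of nonconvergence}

We put the $j$th comb at potential $(-2)^j$, using the Lipschitz function
\[ \nu_j:=(-2)^j\min\{1,\rho_j/(\theta_j\ell_j)\} . \]
It differs from $(-2)^j\one_{S_j}$ only on $Z_j$, and by at most $\ell_j^{-1}$. By \eqref{volumes},
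\[ \int M|\nabla\nu_j|^2\le\ell_j^{-d}|Z_j|\le Cj^{-2d},\qquad\|\nu_j\|_2\le\ell_j^{-1}|S_j|^{1/2}\le Cj^d\ell_j^{d/2-1} . \]
Since $d\ge3$, the series $\sum_j\nu_j$ converges absolutely in $L^2$. After the mean of each term is subtracted, it also converges in $H^1_M$, to a limit $\nu$. By (P2),
\begin{equation}\label{pairing}
\la g,\nu\ra=\sum_j\int g\,\nu_j\qquad\text{for all }g\in L^1\cap H^{-1}_M .
\end{equation}

\begin{lemma}[pairing with $\dot H^1$ functions]\label{H1lem}
There is $C_0>0$ such that $\la h,\nu\ra\le C_0\E(h)$ for all $h\in X$.
\end{lemma}

\begin{proof}
We claim that $\sum_j\nu_j=\nabla\cdot\Psi+R$ with $\Psi\in L^\infty$ and $R\in L^d$. Let $\tilde\nu=\sum_j(-2)^j\one_{S_j}$. Since
\[ \Big\|\sum_j\nu_j-\tilde\nu\Big\|_d^d\le\sum_j\ell_j^{-d}|Z_j|<\infty, \]
it suffices to decompose $\tilde\nu$. We treat the cubes and the walls separately.

On $B_{j_0}$, the function $\tilde\nu$ is bounded. For $j>j_0$, it equals $(-2)^j$ on $B_j'$ and $-\frac12(-2)^j$ on $B_j''$. Its integral in $x_2$ across each group of three slabs therefore vanishes. Hence $\tilde\nu\one_{B_j}=\partial_2\psi_j$, where $|\psi_j|\le1$ and $\psi_j$ vanishes outside $B_j$. The sum of the $\psi_j$ is bounded, because the cubes are disjoint.

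The remaining part of $\tilde\nu$ is $w=\sum_j(-2)^j\one_{W_j}$. A line in the $x_1$ direction meets finitely many walls, with consecutive indices, and $W_j$ contributes $(-1)^j$ to the integral of $w$ along the line. Thus $\psi=\int_{-\pi}^{x_1}w$ satisfies $|\psi|\le1$. If $\chi(x_1)$ is smooth, supported in $(-\pi,\pi)$, and equal to one on $[0,1]$, then $w=\partial_1(\chi\psi)-\chi'\psi$ on $\TT^d$. This proves the claim.

For smooth mean zero $h$, the claim and the Sobolev--Poincar\'e inequality give
\[ \int h\sum_j\nu_j\le\|\Psi\|_\infty\|\nabla h\|_1+\|R\|_d\|h\|_{d/(d-1)}\le C_0\|\nabla h\|_1 . \]
Since $\sum_j\nu_j$ converges in $L^2$, this extends to $h\in\dot H^1$, and for $h\in X$ the left side is $\la h,\nu\ra$ by \eqref{pairing}.
\end{proof}

\begin{lemma}[pairing with $BV$ functions]\label{BVlem}
There are $g_k\in BV\cap H^{-1}_M$ with $\E(g_k)\to0$ and $\la g_k,\nu\ra\to1/3$ as $k\to\infty$.
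\end{lemma}

\begin{proof}
For $k\ge j_0$, define
\[ \tilde g_k:=-\sum_{j>k}(-2)^{-j}\frac{\one_{B_j}}{|B_j|},\qquad g_k:=\tilde g_k-m_k, \]
where $m_k$ is the mean of $\tilde g_k$. Then $|m_k|\le2^{-k}$ and $\|g_k\|_{TV}\le\sum_{j>k}2d\,\ell_j/r_j\le d/k$. The function $\tilde g_k$ vanishes almost everywhere outside $\bigcup_{j\ge k}S_j$. Since $S_j$ contains one third of $B_j$ and two thirds of $B_{j+1}$,
\begin{equation}\label{charges}
\int_{S_k}\tilde g_k=\tfrac13(-2)^{-k},\qquad\int_{S_j}\tilde g_k=0\ \ (j>k),\qquad|\tilde g_k|\le Cj^{-2d}\ell_j^{1-d}\ \text{ on }S_j .
\end{equation}

We first check that $g_k\in H^{-1}_M$. Let $v$ be smooth with mean zero, so that $\int g_kv=\int\tilde g_kv$. On $S_k$, the function $\tilde g_k$ is bounded, so this part of the integral is controlled by $\|v\|_1$, and hence by $\|v\|_{H^1_M}$. For $j>k$, \eqref{charges} and Lemma \ref{comblem} give
\[ \Big|\int_{S_j}\tilde g_kv\Big|\le C\ell_j^{1-d}\int_{S_j}\rho_j|\nabla v|\le C\Big(\int_{S_j}\frac{\ell_j^{2-2d}\rho_j^2}M\Big)^{1/2}\|v\|_{H^1_M} . \]
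By the definition of $M$ and \eqref{volumes}, the integral in parentheses is at most
\[ \ell_j^{-d}|Z_j|+\theta_j\ell_j^{-d}|S_j|\le Cj^{-2d} . \]
Summing over $j$ shows that $g_k\in H^{-1}_M$.

We now compute the pairing. By \eqref{volumes} and \eqref{charges},
\[ \Big|\int\tilde g_k\nu_j-(-2)^j\int_{S_j}\tilde g_k\Big|\le Cj^{-2d}\ell_j^{-d}|Z_j|\le Cj^{-4d}\qquad(j\ge k), \]
and $\int\tilde g_k\nu_j=0$ for $j<k$. Therefore \eqref{pairing} and \eqref{charges} yield
\[ \Big|\la g_k,\nu\ra-\frac13\Big|\le C\sum_{j\ge k}j^{-4d}+|m_k|\sum_j\|\nu_j\|_1\longrightarrow0 .\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $\xi=\nu/C_0$. By Lemma \ref{BVlem}, $\la g_k,\xi\ra>\E(g_k)$ for some $k$. A large multiple $f$ of this $g_k$ then satisfies
\[ \la f,\xi\ra-\frac\tau2\|\xi\|_{H^1_M}^2>\E(f) . \]
Since smooth functions are dense in $H^{-1}_M$, we may choose a smooth mean zero $h^n$ so close to $f$ that
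\[ \la h^n,\xi\ra-\frac\tau2\|\xi\|_{H^1_M}^2>\E(f)+\frac1{2\tau}\|f-h^n\|_{-1}^2\ge\Phi(h^{n+1}) . \]
On the other hand, Lemma \ref{H1lem} and Young's inequality give, for every $h\in X$,
\[ \Phi(h)\ge\la h,\xi\ra+\frac1{2\tau}\|h-h^n\|_{-1}^2\ge\la h^n,\xi\ra-\frac\tau2\|\xi\|_{H^1_M}^2 . \]
Hence $\inf_X\Phi>\Phi(h^{n+1})$. All iterates and their averages lie in $X$, which gives the statement about $e_N$.
\end{proof}

\end{document}
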